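# A short proof of an infinite-horizon maximum principle with bounds on the adjoint variable for scalar and cooperative systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the maximum principle of Weber (2006), which asserts a positive and bounded adjoint variable for discounted problems on a compact invariant state space. With one state variable, the theorem is proved under its original hypotheses. With several it is false as printed, and we prove it for cooperative systems, a condition that the original argument uses tacitly. The proof rests on separation in $\mathbb R^{n+1}$ and needs neither auxiliary control problems nor the finite-horizon maximum principle. It yields a positive lower bound on the adjoint variable and the published upper bound, with one constant necessarily corrected.

*JEL classification:* C60; C61

*Keywords:* Infinite-horizon optimal control; Maximum principle; Cooperative systems; Shadow prices

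## 1. Introduction

On an infinite horizon the maximum principle may be abnormal, and its adjoint variable may violate the usual transversality conditions (Halkin, 1974). More can be said when profits and dynamics are monotone in the state. Aseev et al. (2001) and Aseev and Kryazhimskiy (2004) obtain positive adjoint variables in such problems by finite-horizon approximation, and Khlopin (2013, Section 4.3) treats general cone orderings using sequences of generalized controls. Weber (2006, Proposition 2) adds a saturation hypothesis on a compact invariant state space and concludes that the current-value adjoint variable is also bounded. His proof smooths the optimal control, solves a sequence of penalized problems, applies the classical maximum principle to each, and passes to the limit in controls, states and adjoint variables.

Here we work with the given optimal pair throughout. In a cooperative system with profits increasing in the state, no variation of the control can raise, to first order, both the profit earned by time $T$ and every stock held at time $T$. A separating hyperplane then supplies nonnegative multipliers. These solve the same linear differential equation for every $T$, so the passage to the limit takes place in $\mathbb R^{n+1}$. Saturation makes the limit normal and bounded.

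The printed theorem cannot be proved in all dimensions. Under its hypotheses, a problem with two state variables may have no positive adjoint variable, or even no normal multiplier (Example 1). We therefore state the cooperativity condition on which its positivity argument relies. This condition is vacuous for one state variable, and no convexity of the state space is required. In the explicit bound of Weber's Corollary 1, a minimum must also be replaced by a maximum (Example 2).

Several ingredients are borrowed. Pricing a program by separation on finite horizons goes back to Malinvaud (1953), and the limit of normalized multipliers is the device of Halkin (1974). The idea that the control cannot stay saturated for long, and the resulting backward estimate, are Weber's. The existence of nonnegative multipliers under monotonicity is known from the works cited above. Our contribution is the direct route to the theorem, together with the corrections.

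## 2. Statement of the problem

Let $X\subset\mathbb R^n$, $x_0\in X$, $\rho>0$, and $U=\prod_{i=1}^n[\underline u_i,\bar u_i]$ with $0\le\underline u_i<\bar u_i<\infty$. The state obeys

$$\dot x=G(x,u):=F(x)u+g(x),\qquad x(0)=x_0, \tag{1}$$

where $F=\operatorname{diag}(f_1,\dots,f_n)$. Measurable functions $u:\mathbb R_+\to U$ are called admissible controls, and the problem is

$$\text{(P)}:\qquad\text{maximize}\quad V(x,u)=\int_0^\infty e^{-\rho t}h(x,u)\,dt .$$

The functions $f_i$, $g$ and $h$ are continuously differentiable on a neighborhood of $X$ or of $X\times U$, as appropriate. Vector inequalities, including strict ones, apply to every component, and $\mathbf 1=(1,\dots,1)^\top$. The hypotheses of Weber (2006) are as follows.

**H1.** $X$ is nonempty and compact, and trajectories starting in $X$ remain there under every admissible control.

**H2.** $f_i\ge\varepsilon$ on $X$ for some $\varepsilon>0$ and all $i$.

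**H3.** $h_x>0$ on $X\times U$.

**H4.** $h(x,\cdot)$ is strictly concave for each $x\in X$.

**H5.** For some $\delta>0$, one has $h(x,u)\le-\delta$ whenever $u_i=\bar u_i$ for at least one $i$. Each $x\in X$ admits a $u\in U$ with $h(x,u)\ge0$.

We add the cooperativity condition, which is vacuous for $n=1$.

**H6.** $\partial G_j/\partial x_i\ge0$ on $X\times U$ whenever $i\ne j$.

**Remark 1.** The original positivity argument (Weber, 2006, p. 235) requires a component of the adjoint variable to be decreasing when it vanishes. At a point $\psi\ge0$ with $\psi_i=0$, the adjoint equation reads

$$\dot\psi_i=-\frac{\partial h}{\partial x_i}-\sum_{j\neq i}\psi_j\frac{\partial G_j}{\partial x_i}.$$

Given H3, this is negative for all such $\psi$, all $i$ and all $(x,u)$ if and only if H6 holds.

Let $m=\max h\ge0$. Let $\underline h_x$ and $\bar h_x$ be the minimum and maximum of $\partial h/\partial x_i$, and let $\underline h_u$ be the minimum of $\partial h/\partial u_i$. These extrema are taken over $X\times U$ and all $i$. By H5, $\underline h_u<0$. With $\|\cdot\|$ the Euclidean norm or the induced matrix norm, put

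$$\bar f_x=\max\Big\{\frac\rho n,\ \max_{X\times U}\|G_x\|\Big\},\qquad c=-\frac{\underline h_u}{\varepsilon},\qquad L=\frac1\rho\ln\Big(1+\frac m\delta\Big).$$

## 3. Auxiliary constructions

Assume H1–H6 and fix an optimal pair $(x^*,u^*)$. Write $A(t)=G_x(x^*(t),u^*(t))$ and $b(t)=h_x(x^*(t),u^*(t))$. We begin with the classical positivity property of cooperative linear systems (cf. Angeli and Sontag, 2003).

**Lemma 1.** *Let $M$ be a bounded measurable matrix function on $[t_0,t_1]$ with nonnegative off-diagonal entries. If $z$ is absolutely continuous, $\dot z\ge Mz$ a.e., and $z(t_0)\ge0$, then $z\ge0$ on $[t_0,t_1]$.*

**Proof.** Choose $\mu$ so that all entries of $M+\mu I$ are nonnegative. Then $\zeta=e^{\mu t}z$ solves $\dot\zeta=(M+\mu I)\zeta+q$ with an integrable $q\ge0$. All Picard iterates starting from $\zeta(t_0)$ are nonnegative, and they converge to $\zeta$. □

**Lemma 2.** *In every interval $[t,t+\ell]$ with $t\ge0$ and $\ell>L$, the set of times at which $u^*<\bar u$ has positive measure.*

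**Proof.** Starting from $x^*(t)$, reset the control every $\eta$ units of time to a value that makes $h\ge0$ at the current state, and hold it constant in between. This is possible by H1 and H5. Since $G$ is bounded and $h$ is uniformly continuous on $X\times U$, profits along this continuation stay above any given negative number once $\eta$ is small. The continuation $u^*$ does at least as well, so

$$\rho\int_0^\infty e^{-\rho r}h\big(x^*(t+r),u^*(t+r)\big)\,dr\ge0 .$$

If the set in question were null, H5 would bound the left side above by $-\delta(1-e^{-\rho\ell})+me^{-\rho\ell}$, which is negative for $\ell>L$. □

Define $\mathcal H(x,u,\psi^0,\psi)=\psi^0h(x,u)+\langle\psi,G(x,u)\rangle$. A *multiplier* consists of a constant $\psi^0\ge0$ and a solution $\psi$ on $\mathbb R_+$ of

$$\dot\psi=\rho\psi-A(t)^\top\psi-\psi^0b(t), \tag{2}$$

such that $(\psi^0,\psi(0))\ne0$ and, for almost every $t$,

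$$\mathcal H(x^*(t),v,\psi^0,\psi(t))\le\mathcal H(x^*(t),u^*(t),\psi^0,\psi(t))\quad\text{for all }v\in U. \tag{3}$$

**Proposition 1.** *Under H1–H6 there is a multiplier with $\psi\ge0$ on $\mathbb R_+$.*

**Proof.** Fix $T>0$. Given an admissible control $v$, set $w=v-u^*$ on $[0,T]$ and $w=0$ afterwards. For $s\in[0,1]$ the control $u_s=u^*+sw$ is admissible, and its trajectory $x_s$ lies in $X$. By the standard theorem on differentiable dependence on a parameter (cf. Sontag, 1998, Chapter 2), $y_s=\partial x_s/\partial s$ exists, is continuous in $(s,t)$, and satisfies

$$\dot y_s=G_x(x_s,u_s)y_s+F(x_s)w,\qquad y_s(0)=0. \tag{4}$$

Put $J(s)=\int_0^Te^{-\rho t}h(x_s,u_s)\,dt$. Then

$$J'(0)=\int_0^Te^{-\rho t}\big(\langle b,y_0\rangle+\langle h_u(x^*,u^*),w\rangle\big)\,dt .$$

The vector $(J'(0),y_0(T))$ is linear in $w$. As $v$ varies, it therefore ranges over a convex set $C\subset\mathbb R^{n+1}$.

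*The set $C$ misses the open positive orthant.* Otherwise, for some $v$ and some small $\sigma>0$, we have $J(\sigma)>J(0)$ and $y_s(T)>0$ for all $s\in[0,\sigma]$. Since $w=0$ after $T$, Eq. (4), H6 and Lemma 1 give $y_s(t)\ge0$ for these $s$ and all $t\ge T$. By H3,

$$h(x_\sigma(t),u^*(t))-h(x^*(t),u^*(t))=\int_0^\sigma\big\langle h_x(x_s(t),u^*(t)),y_s(t)\big\rangle\,ds\ge0,\qquad t\ge T.$$

Thus $u_\sigma$ earns more than $u^*$ before $T$ and no less afterwards, contradicting optimality.

Separating $C$ from the orthant, we find a nonzero $(\psi^0,p)\ge0$ such that

$$\psi^0J'(0)+\langle p,y_0(T)\rangle\le0\quad\text{for every }v. \tag{5}$$

Let $\psi$ solve (2) with $\psi(T)=e^{\rho T}p$. Then $(\psi^0,\psi(0))\ne0$ by linearity, and Lemma 1 in reversed time gives $\psi\ge0$ on $[0,T]$. By (2) and (4),

$$\frac d{dt}\big(e^{-\rho t}\langle\psi,y_0\rangle\big)=e^{-\rho t}\big(\langle\psi,F(x^*)w\rangle-\psi^0\langle b,y_0\rangle\big),$$

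so (5) becomes

$$\int_0^Te^{-\rho t}\big\langle\mathcal H_u(x^*,u^*,\psi^0,\psi),\,v-u^*\big\rangle\,dt\le0 .$$

Take $v_i(t)=\bar u_i$ where $\partial\mathcal H/\partial u_i>0$, and $v_i(t)=\underline u_i$ elsewhere. This choice maximizes the integrand over $U$ at each time. The maximum is nonnegative, so it must vanish a.e. Since $\mathcal H$ is concave in $u$, (3) holds a.e. on $[0,T]$.

Finally, let $(\psi_k^0,\psi_k)$ be the pair obtained for $T=k$, scaled so that $\|(\psi_k^0,\psi_k(0))\|=1$. Along a subsequence these unit vectors converge. All the pairs solve the same linear equation (2), so they converge pointwise to a nonzero solution $(\psi^0,\psi)$. Nonnegativity passes to the limit, as does (3) outside a countable union of null sets. □

## 4. A maximum principle

In normal form we suppress $\psi^0=1$ and write $H(x,\psi)=\max_{u\in U}\mathcal H(x,u,\psi)$.

**Proposition 2 (Maximum Principle).** *Assume H1–H5 and, if $n\ge2$, also H6. For every optimal pair $(x^*,u^*)$ of* (P) *there is an absolutely continuous $\psi:\mathbb R_+\to\mathbb R^n$ with the following properties:*

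(i) *$\dot\psi=\rho\psi-\mathcal H_x(x^*,u^*,\psi)$ a.e. on $\mathbb R_+$.*

(ii) *$\mathcal H(x^*,u^*,\psi)=H(x^*,\psi)$ a.e. on $\mathbb R_+$.*

(iii) *There are constants $0<\underline\psi\le\bar\psi<\infty$ such that $\underline\psi\mathbf 1\le\psi(t)\le\bar\psi\mathbf 1$ for all $t\ge0$.*

**Proof.** Take the multiplier of Proposition 1. At almost every time with $u^*<\bar u$, condition (3) gives $\psi^0\,\partial h/\partial u_i+f_i\psi_i\le0$ for all $i$. Hence $\psi\le\psi^0c\mathbf 1$ at these times, by H2. Lemma 2 and the continuity of $\psi$ now show that every interval $[t,t+L]$ contains a time $\tau$ with

$$0\le\psi(\tau)\le\psi^0c\mathbf 1. \tag{6}$$

If $\psi^0=0$, then $\psi(\tau)=0$, and (2) forces $\psi\equiv0$, which is excluded. We may thus scale to $\psi^0=1$, and (i) and (ii) follow.

For the upper bound, fix $t$, take $\tau$ as in (6), and set $z(r)=\psi(\tau-r)$ for $0\le r\le\tau-t$. Since $z\ge0$ and the entries of $A$ are at most $\bar f_x$,

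$$\dot z\le Mz+\bar h_x\mathbf 1,\qquad M=\bar f_x\mathbf 1\mathbf 1^\top-\rho I .$$

Here $M\mathbf 1=\lambda\mathbf 1$ with $\lambda=n\bar f_x-\rho\ge0$. Let $\beta$ be the increasing solution of $\dot\beta=\lambda\beta+\bar h_x$, $\beta(0)=c$. Lemma 1 applies to $\beta\mathbf 1-z$ and yields

$$\psi(t)\le\beta(\tau-t)\mathbf 1\le\beta(L)\mathbf 1 .$$

In particular $\dot\psi$ is bounded, so $\psi$ is absolutely continuous on all of $\mathbb R_+$.

For the lower bound, put $\kappa=\rho+\bar f_x$. By (2), H6 and $\psi\ge0$, we have $\dot\psi_i\le\kappa\psi_i-\underline h_x$. Therefore

$$0\le e^{-\kappa r}\psi_i(t+r)\le\psi_i(t)-\frac{\underline h_x}{\kappa}\big(1-e^{-\kappa r}\big).$$

Letting $r\to\infty$ gives $\psi_i(t)\ge\underline h_x/\kappa>0$. □

Evaluating $\beta(L)$ makes the bounds explicit.

**Corollary 1.** *Under the hypotheses of Proposition 2 one may take $\underline\psi=\underline h_x/(\rho+\bar f_x)$ and, if $n\bar f_x>\rho$,*

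$$\bar\psi=\frac{\bar h_x}{n\bar f_x-\rho}\left(\Big(1+\frac m\delta\Big)^{n\bar f_x/\rho-1}-1\right)-\frac{\underline h_u}{\varepsilon}\Big(1+\frac m\delta\Big)^{n\bar f_x/\rho-1}. \tag{7}$$

*If $n\bar f_x=\rho$, one may take $\bar\psi=(\bar h_x/\rho)\ln(1+m/\delta)-\underline h_u/\varepsilon$.*

Formula (7) is Eq. (23) of Weber (2006) with $\bar h_x$ in place of $\underline h_x$. The two agree in that paper's advertising model, where $n=1$ and $h_x$ is constant.

**Remark 2.** The proofs of Lemma 2, of normality and of the upper bound do not use H6. Under H1–H5 alone, therefore, any multiplier with $\psi\ge0$ has $\psi^0>0$ and satisfies $\psi/\psi^0\le\bar\psi\mathbf 1$. Without H6, the printed theorem can fail only through the absence of a multiplier with $\psi>0$.

**Remark 3.** Let $\psi$ be any bounded function satisfying (i) and (ii). Then $e^{-\rho t}\psi(t)$ and $e^{-\rho t}H(x^*(t),\psi(t))$ tend to zero. By H4 the maximizer defining $H$ is unique, so the envelope theorem gives, almost everywhere along $(x^*,\psi)$,

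$$\frac{dH}{dt}=\langle\mathcal H_x,G\rangle+\langle G,\dot\psi\rangle=\rho\langle\psi,G\rangle=\rho(H-h).$$

Multiplying by $e^{-\rho t}$ and integrating, we recover the identity of Michel (1982),

$$H(x_0,\psi(0))=\rho V(x^*,u^*). \tag{8}$$

## 5. Examples

The two examples below show that neither change to the printed statements can be omitted.

**Example 1 (failure without H6).** Let $n=2$, $\rho=1$, $U=[0,1]^2$, $X=[0,1]\times[-4,1]$ and $x_0=0$. For $\theta\in\{-1,1\}$ consider

$$\dot x_1=u_1+\theta x_1-(1+\theta)x_1^2,\qquad\dot x_2=u_2-x_2-4x_1,$$

$$h(x,u)=4+x_1+x_2-7(u_1^2+u_2^2).$$

On each side of the rectangle $X$, the vector field points inward or is tangent, so H1 holds. Hypotheses H2–H5 hold with $\varepsilon=\delta=1$; note that $h(x,0)\ge0$ on $X$.

Integration by parts gives $2\int_0^\infty e^{-t}x_2\,dt=\int_0^\infty e^{-t}(u_2-4x_1)\,dt$, whence

$$V=4+\int_0^\infty e^{-t}\big(-x_1-7u_1^2+\tfrac12u_2-7u_2^2\big)\,dt .$$

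Since $x_1\ge0$, the unique optimal control is $u^*\equiv(0,1/28)$, with $x_1^*\equiv0$. Condition (ii) forces $\psi_1\le0$ and $\psi_2\equiv1/2$, so (iii) is impossible. Condition (i) reduces to

$$\dot\psi_1=(1-\theta)\psi_1+1 .$$

For $\theta=-1$ the system is linear, and the only bounded solution is $\psi=(-1/2,1/2)$. For $\theta=1$ we get $\psi_1(t)=\psi_1(0)+t$, contradicting $\psi_1\le0$. In that case no function satisfies (i) and (ii), so deleting the word "positive" would not repair the printed theorem.

**Example 2 (failure of the printed constant).** Let $n=1$, $\rho=9/10$, $X=U=[0,1]$, $x_0=0$, and, for $N\ge1$,

$$\dot x=u-x,\qquad h(x,u)=3(1-e^{-Nx})-3u-u^2 .$$

All of H1–H6 hold with $\varepsilon=\delta=1$. An optimal control exists because the objective is concave and continuous on the closed, bounded, convex set of admissible controls in $L_2(e^{-\rho t}dt)$.

Here $\bar f_x=1$, $\underline h_u=-5$, $m=3(1-e^{-N})$ and $\underline h_x=3Ne^{-N}$. The printed bound, which is (7) with $\underline h_x$ in place of $\bar h_x$, therefore tends to $5\cdot4^{1/9}<6$ as $N\to\infty$.

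Under the constant control $u=N^{-1/2}$, dominated convergence gives $\rho V\to3$. For large $N$, identity (8) thus shows that every bounded $\psi$ satisfying (i) and (ii) has

$$\max_{0\le u\le1}\big((\psi(0)-3)u-u^2\big)=\rho V(x^*,u^*)>2 .$$

The left side is at most $2$ when $\psi(0)\le6$. Hence $\psi(0)>6$, and the printed bound is violated.

## 6. Discussion

The argument separates two roles of the hypotheses. Monotonicity and cooperativity make larger stocks at time $T$ harmless for all later profits, which replaces a terminal condition and produces nonnegative shadow prices. Saturation forces these prices to return below a fixed level within a fixed time, which makes the multiplier normal and bounded.

Because the improving directions form an open orthant, first-order variations along line segments suffice. No needle variations, fixed-point theorem, existence theorem for optimal controls or weak compactness enter the proof of Proposition 2. For noncooperative systems the conclusion can fail, and Remark 2 reduces its validity in a given model to a question about the sign of a multiplier.
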